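# HOW MANY CORRECTIONS DOES THE CLEAN POSTERIOR NEED? MINIMAX RATES FOR DETERMINISTIC CORRECTION RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In learning from partially corrected labels (PCL), a large pool carries noisy labels and $n$ reviewed records also reveal clean ones. The existing guarantee first estimates how every record should be corrected. A classifier needs less: it needs only the average corrected label at each instance. We determine the cost of this smaller task under uniform review. For every class of deterministic correction rules that shatters two records, and every $n\ge2$, the minimax mean Euclidean error for the clean posterior on a known pool is, up to universal constants,
$$\frac1n\ \max_{S\text{ shattered},\ |S|\le n}\ \sum_x\sqrt{|S_x|},$$
where $S_x$ is the part of $S$ with instance $x$. The constants do not depend on the number of labels. Only three asymptotic rates occur: $1/n$, $1/\sqrt n$, and no convergence. In the middle case, the clean posterior is learnable although the correction rule is not. For binary clean labels and classes that shatter three records, the same formula gives the optimal correction term for classification, in the worst case over downstream classes. The binary upper bound also holds under arbitrary misspecification, with an additive approximation term. The proof extends the one-inclusion bound from single points to random blocks.

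## 1 INTRODUCTION

Reviewing a noisy label $\tilde Y$ produces a clean label $Y$ for the same instance $X$. Anonymous (2026) formalize this observation model as PCL and study the correction posterior $g_y(x,\tilde y)=\mathbb P(Y=y\mid X=x,\tilde Y=\tilde y)$. They fit $\hat g$ on $n$ reviewed records, relabel a pool of $N$ records, and train a predictor from a class $\mathcal F$. Their Theorem 4 controls the excess risk through $\mathbb E\|\hat g-g\|_1$. For a well-specified regular model with $p$ parameters and uniform review, it gives
$$O\Big(\sqrt{p/n}+\sqrt{\mathrm{Comp}(\mathcal F)/N}\Big).\tag{1}$$
The first term does not depend on $\mathcal F$, so one set of corrections serves every downstream class.

Estimating $g$ becomes difficult when there are many noisy labels. Anonymous (2026) observe this on a benchmark with 5,692 categories, and they leave structured outputs to future work. Yet the final classifier never sees $\tilde Y$. If one product title is filed under many categories, or one prompt receives many drafts, only the average correction at that instance matters. This suggests a question: *for a given correction model, how small can the first term of Eq. 1 be made?*

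We answer it for models consisting of deterministic rules $q(x,\tilde y)$. The answer weighs a shattered set by how its records are distributed over instances. A total of $k$ records at different instances costs $k/n$, while $k$ records at one instance cost $\sqrt k/n$. Adding these costs over instances and maximizing over shattered sets gives the minimax rate for the clean posterior. The bounds match for each nontrivial class and each $n\ge2$, without logarithmic factors. For binary clean labels they also match for classification.

The closest general results leave polynomial gaps. One-inclusion bounds pay for the full dimension of the rule class (Haussler et al., 1994; Pabbaraju, 2026). The mutual dimension of Hu & Peale (2023) decides learnability in the binary case. We show that even these two dimensions together do not determine the rate. For stochastic correction models we prove a weaker extension, which loses a logarithm and is not a class-by-class characterization.

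## 2 THE COST OF PARTIAL CORRECTIONS

We first define the complexity measure. We then give the rate for the clean posterior and transfer it to downstream learning. Throughout, $c$ and $C$ denote positive universal constants.

### 2.1 Setting and Shattered Sets

A *record* is a pair $z=(x,\tilde y)\in\mathcal Z=\mathcal X\times\tilde{\mathcal Y}$, and clean labels lie in $[K]$. The original PCL model has $\tilde{\mathcal Y}=[K]$. We also allow other alphabets, such as drafts that receive an accept or reject verdict. We take $\mathcal Z$ countable to avoid measurability questions. Let $\mathcal G$ be a class of at least two rules $q:\mathcal Z\to[K]$, and let $e_y$ be the $y$th unit vector.

A nonempty set $U\subseteq[K]^S$ is a *pseudo-cube* if, for each $u\in U$ and $z\in S$, some $u'\in U$ differs from $u$ exactly at $z$. A class *shatters* a finite set $S$ if its restriction to $S$ contains a pseudo-cube (Daniely & Shalev-Shwartz, 2014). For $K=2$ this is VC shattering. Subsets of shattered sets are shattered.

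**Definition 1 (Square-root weight).** *For finite $S\subseteq\mathcal Z$, let $S_x$ be the records in $S$ with instance $x$, and set*
$$\Psi(S)=\sum_x\sqrt{|S_x|},\qquad W_n=\max\{\Psi(S): \mathcal G\text{ shatters }S,\ |S|\le n\}.$$
*The dimension $d_{\mathcal G}$ is the supremum of the sizes of shattered sets. The transversal dimension $d_\perp$ is the same supremum over sets whose instances are distinct.*

### 2.2 From the Correction Rule to the Clean Posterior

To isolate the cost of review, represent the pool by a known, finitely supported distribution $Q$ on $\mathcal Z$. The learner receives $n$ independent draws from $Q$, labeled by an unknown $q\in\mathcal G$. Its target is the clean posterior $\eta^q(x)=\mathbb E_Q[e_{q(X,\tilde Y)}\mid X=x]$. Define
$$\mathfrak M_n(\mathcal G)=\sup_Q\ \inf_{\hat\eta}\ \sup_{q\in\mathcal G}\ \mathbb E\sum_xQ(X=x)\,\|\hat\eta(x)-\eta^q(x)\|_2 .$$
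This error bounds the error in the estimated 0–1 risk of all classifiers simultaneously.

**Theorem 2 (Minimax rate for the clean posterior).** *For every $K$, every class of rules with $d_{\mathcal G}\ge2$, and every $n\ge2$,*
$$c\,\frac{W_n}{n}\le\mathfrak M_n(\mathcal G)\le C\,\frac{W_n}{n}.$$

The lower bound is proved in Appendix A.1 and the upper bound in Appendices A.2–A.3.

The estimator fits a pilot rule and corrects its average at each instance using further reviews. If the pilot errs on mass $u_x/n$ at instance $x$, the corrected average contributes error of order $\min(u_x,\sqrt{u_x})/n$. The usual mistake bound controls only $\sum_xu_x$, whereas we must also control how the mistakes spread over instances. We do so by leaving out random blocks of records at one instance, at all sampling rates at once.

**Corollary 3 (Three rates).** *Under the assumptions of Theorem 2,*
$$\max\Big\{\min(n,d_\perp),\sqrt{\min(n,d_{\mathcal G})}\Big\}\le W_n\le\sqrt{d_\perp\min(n,d_{\mathcal G})}.\tag{2}$$
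*Consequently, with constants depending on $\mathcal G$,*
$$\mathfrak M_n(\mathcal G)\asymp\begin{cases}1/n,&d_{\mathcal G}<\infty,\\ 1/\sqrt n,&d_\perp<\infty=d_{\mathcal G},\\ 1,&d_\perp=\infty.\end{cases}$$

*Proof.* We have $\sqrt{|S|}\le\Psi(S)\le|S|$, with equality on the right when the instances are distinct. A shattered set meets at most $d_\perp$ instances, so Cauchy–Schwarz gives $\Psi(S)\le\sqrt{d_\perp|S|}$. Now apply Theorem 2. □

Treating every record as its own instance shows that estimating the rule itself has minimax error of order $\min(1,d_{\mathcal G}/n)$. In the middle case of Corollary 3, which requires an infinite noisy alphabet, this error stays constant. No analysis that passes through $\mathbb E\|\hat g-g\|_1$ can then give a distribution-free rate.

### 2.3 Learning with an Estimated Clean Posterior

We return to the PCL sampling model. There are $N$ independent triples $(X_i,\tilde Y_i,Y_i)$ from an unknown distribution, and $Y_i$ is revealed on an independent, uniformly random subset of size $n$. Write $R(f)=\mathbb P(f(X)\ne Y)$ and
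$$\alpha=\inf_{q\in\mathcal G}\mathbb P\big(Y\ne q(X,\tilde Y)\big),\qquad \mathfrak R_N=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1N\sum_{i=1}^N\epsilon_i\mathbf 1\{f(X_i)\ne Y_i\}\Big|,$$
where the $\epsilon_i$ are independent uniform signs. The misspecification $\alpha$ equals $\frac12\inf_q\mathbb E\|e_q-g\|_1$.

**Theorem 4 (Optimal correction term).**

*(i) Suppose that $\alpha=0$, or that $K=2$ and $\alpha$ is arbitrary. There are soft labels $\hat\eta(X_i)$, computed without knowledge of $\mathcal F$ or $\alpha$, with the following property. For every $\mathcal F$, a minimizer $\hat f\in\mathcal F$ of $\hat R(f)=1-\frac1N\sum_i\hat\eta_{f(X_i)}(X_i)$ satisfies*
$$\mathbb ER(\hat f)-\inf_{f\in\mathcal F}R(f)\le C\Big(\frac{W_n}{n}+\alpha\Big)+4\mathfrak R_N .$$

*(ii) Let $K=2$, $d_{\mathcal G}\ge3$, $n\ge3$ and $a\in[0,1]$. If $a>0$, assume that $\mathcal X$ is infinite. There is a finite class $\mathcal F$ such that, for every $N\ge n$ and every learner, some distribution with $\alpha\le a$ satisfies*
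$$\mathbb ER(\hat f)-\inf_{f\in\mathcal F}R(f)\ge c\Big(\frac{W_n}{n}+a\Big).$$
*This holds even if the learner knows the law of $(X,\tilde Y)$ and may output classifiers outside $\mathcal F$.*

The proof is in Appendix A.4. The class in (ii) is finite and does not depend on $N$, so its pool term vanishes as $N\to\infty$. Thus, for each binary class covered by (ii), no $\mathcal F$-independent correction term improves on $W_n/n+\alpha$ by more than a constant factor.

### 2.4 Stochastic Correction Models

Theorem 4 allows a stochastic truth when $K=2$, but its model consists of deterministic rules. Now let $\mathcal P$ be a class of posteriors $q(z)=(q_y(z))_{y\in[K]}$. Its *transversal pseudo-dimension* is the largest number of tuples $(x_j,\tilde y_j,y_j,t_j)$, with distinct $x_j$, on which the bits $\mathbf 1\{q_{y_j}(x_j,\tilde y_j)>t_j\}$ take all patterns as $q$ ranges over $\mathcal P$.

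**Proposition 5 (Stochastic models).** *Suppose that $\mathcal P$ has transversal pseudo-dimension at most $d$, where $d\ge1$. For every $K$, $\mathcal F$ and $N\ge n\ge2$, some learner satisfies, for every distribution,*
$$\mathbb ER(\hat f)-\inf_{f\in\mathcal F}R(f)\le C\Big(\sqrt{\frac dn}\,\log(NK)+\inf_{q\in\mathcal P}\mathbb E\|q-g\|_\infty+\mathfrak R_N\Big).$$

The proof is in Appendix A.5. Up to a logarithm, the correction term therefore needs only a dimension that examines one noisy label and one clean label per instance.

## 3 EXAMPLES

**A square-root dependence on the label space.** Let $\tilde{\mathcal Y}=[K]$ and let $\mathcal X$ be infinite. Consider the rules that keep the noisy label, except on at most $s$ unknown instances where they are arbitrary.

Every set meeting at most $s$ instances is shattered. No other set is, because an element of a pseudo-cube that agrees least with the keep rule disagrees with it everywhere. Hence $d_\perp=s$, $d_{\mathcal G}=sK$, and
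$$\mathfrak M_n\asymp\min\big\{1,\ \sqrt{s/n},\ s\sqrt K/n\big\}.$$
For small $\varepsilon$, the clean posterior needs order $s\min\{\varepsilon^{-2},\sqrt K/\varepsilon\}$ reviews. The correction rule needs order $sK/\varepsilon$.

**The two dimensions do not determine the rate.** Take binary rules that equal a default label outside the records described below, and let $n\ge s^2$ with $s\ge2$. The *grid* class is arbitrary on $s$ records at each of $s$ instances. A rule in the *union* class is arbitrary on one of two fixed sets: $s$ records at distinct instances, or $s^2$ records at one further instance.

| Class | $d_\perp$ | $d_{\mathcal G}$ | $W_n$ | Order of $\mathfrak M_n$ |
|---|---|---|---|---|
| Grid | $s$ | $s^2$ | $s^{3/2}$ | $s^{3/2}/n$ |
| Union | $s$ | $s^2$ | $s$ | $s/n$ |

The classes have the same dimensions and attain opposite ends of Eq. 2.

## 4 RELATED WORK

**Corrections and residual estimators.** Anonymous (2026) introduce PCL, prove Eq. 1, and analyze a doubly robust estimator for one fixed predictor. Our residual step is that classical estimator (Robins et al., 1994), also used in prediction-powered inference (Angelopoulos et al., 2023). Our contribution is a pilot that makes it minimax optimal for the whole clean posterior.

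**One-inclusion bounds.** When $d_\perp=d_{\mathcal G}$, Theorem 2 reduces to the realizable rate $\min(1,d_{\mathcal G}/n)$ (Ehrenfeucht et al., 1989; Haussler et al., 1994; Pabbaraju, 2026). We borrow posterior sampling from Haussler, Kearns & Schapire (1994) and the level-set argument from Haussler (1995). The spanning and dimension-counting steps of Lemma 6 follow Hanneke et al. (2026) and Pabbaraju (2026). For binary classes, the underlying trace inequality goes back to Alon (1983) and Frankl (1983). The new step integrates this inequality over random blocks to bound a concave function of the errors at each instance. Proposition 5 adapts the halving argument of Alon et al. (2021).

**Dimensions of two classes.** For binary labels, estimating all instance averages is closely related to realizable multiaccuracy against all bounded functions of $x$. Hu et al. (2022) study multiaccuracy under a known marginal through metric entropy. Hu & Peale (2023) characterize its distribution-free learnability by a mutual dimension, which here is $d_\perp$. The qualitative role of $d_\perp$ in the binary case is therefore due to them. For the companion problem of comparative learning, their sample bounds range from $d/\varepsilon$ to $(d/\varepsilon^2)\log^2(d/\varepsilon)$ at mutual dimension $d$. Theorems 2 and 4 close the corresponding gap in PCL separately for each class of rules they cover.

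## 5 CONCLUSION

For deterministic correction rules under uniform review, the cost of estimating the clean posterior is the largest square-root weight of a shattered set, divided by $n$. For binary clean labels, this is also the optimal correction term for classification. Our bounds are in expectation, and the pilot comes from a minimax argument with no claim of computational efficiency. We leave open class-by-class rates for stochastic models, for multiclass excess risk, and for a fixed downstream class.

## REFERENCES

N. Alon. On the density of sets of vectors. *Discrete Mathematics*, 1983.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 2023.

Anonymous. Learning from partially corrected labels: A framework for human-in-the-loop data curation with statistical guarantees. arXiv:2612.37605, 2026.

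A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

P. Frankl. On the trace of finite sets. *Journal of Combinatorial Theory A*, 1983.

S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. Preprint, 2026.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

D. Haussler, M. Kearns, and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

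L. Hu and C. Peale. Comparative learning: A sample complexity theory for two hypothesis classes. In *ITCS*, 2023. arXiv:2211.09101.

L. Hu, C. Peale, and O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. In *ALT*, 2022.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. Preprint, 2026.

A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

J. Robins, A. Rotnitzky, and L. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.

## A PROOFS

### A.1 Proof of the Lower Bound in Theorem 2

For Euclidean vectors $a,b_1,\dots,b_k$ and independent uniform signs $s_j$,
$$\mathbb E\Big\|a+\sum_js_jb_j\Big\|_2\ge\mathbb E\Big\|\sum_js_jb_j\Big\|_2\ge\Big(\frac13\sum_j\|b_j\|_2^2\Big)^{1/2}.\tag{3}$$
The first inequality follows from symmetry and convexity. The second follows from Hölder's inequality and $\mathbb E\|\sum_js_jb_j\|_2^4\le3(\sum_j\|b_j\|_2^2)^2$.

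**A random pool.** Let $S$ attain $W_n$, and draw $q|_S$ uniformly from a pseudo-cube. Fix $z_0\in S$ and put $S'=S\setminus\{z_0\}$, so that $\Psi(S')\ge W_n-1$. For $s\in\{\pm1\}^{S'}$, let $Q_s$ give mass $(1+s_z)/(4n)$ to each $z\in S'$ and the remaining mass to $z_0$.

Let $D$ consist of $q(z_0)$ and $n$ labeled draws from $Q_{(1,\dots,1)}$. Replacing each draw that has $s_z=-1$ by $z_0$ gives a labeled sample from $Q_s$. Hence any estimator for $Q_s$ can be computed from $D$.

**Two posterior draws.** Draw $q'$ independently from the posterior given $D$. Since $(D,q)$ and $(D,q')$ have the same law, the triangle inequality gives, for each $s$,
$$2\mathfrak M_n\ge\frac1{4n}\,\mathbb E\sum_x\Big\|\sum_{z\in S'_x}(1+s_z)(e_{q(z)}-e_{q'(z)})\Big\|_2 .$$
The law of $(q,q')$ does not depend on $s$. Let $H_x$ count their disagreements in $S'_x$. Averaging over $s$ and applying Eq. 3 yields
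$$2\mathfrak M_n\ge\frac{\sqrt{2/3}}{4n}\sum_x\mathbb E\sqrt{H_x}\ge\frac{\sqrt{2/3}}{4n}\sum_{x:S'_x\neq\emptyset}\frac{\mathbb EH_x}{\sqrt{|S'_x|}}.$$

A record $z\in S'$ is unseen with probability at least $1/2$. Given such a sample and all values of $q$ on $S\setminus\{z\}$, the value $q(z)$ is uniform on at least two labels and independent of $q'$. Thus $\mathbb EH_x\ge|S'_x|/4$, and $\mathfrak M_n\ge(W_n-1)/(40n)$. The assumptions give $W_n\ge\sqrt2$, which completes the proof. □

### A.2 Leaving Out Blocks

For $I\subseteq[m]$, write $v_{-I}$ for the coordinates of $v$ outside $I$, and $U_{-I}=\{v_{-I}:v\in U\}$.

**Lemma 6 (Block inequality).** *Let $V\subseteq[K]^m$, let $r:V\to\{0,1,\dots\}$, and put $V_j=\{v\in V:r(v)\le j\}$. Give each nonempty $I\subseteq[m]$ a finite weight $\lambda(I)\ge0$, and define*
$$\kappa(S)=\sum_{I:\,I\cap S\ne\emptyset}\lambda(I),\qquad \kappa_j=\max\{\kappa(S):V_j\text{ shatters }S\}.$$
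*For a random $v\in V$, let $\operatorname{err}(I)$ be the least probability of error in predicting the whole vector $v_I$ from $v_{-I}$. Then*
$$\sum_I\lambda(I)\operatorname{err}(I)\le\mathbb E\,\kappa_{r(v)}.$$

*Proof.* **Step 1: a spanning family.** For nonempty $U\subseteq[K]^m$, we claim that $\mathbb R^U$ is spanned by functions that each depend only on a coordinate set shattered by $U$.

Suppose that $S$ is not shattered. Then no nonempty subset of $U|_S$ is a pseudo-cube. We can therefore list $U|_S$ as $u_1,u_2,\dots$ and choose $i_k\in S$ so that no later element agrees with $u_k$ on $S\setminus\{i_k\}$. The indicator of agreement with $u_k$ on $S\setminus\{i_k\}$ equals one at $u_k$ and zero at all later elements. These indicators form a triangular basis. So every function of the coordinates in $S$ is, on $U$, a sum of functions of proper subsets of $S$. Induction on $|S|$ proves the claim.

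**Step 2: counting dimensions.** Fix $U\subseteq V$. Build a basis successively on $U\cap V_0,\ U\cap V_1,\dots$. Functions that are independent on one of these sets remain independent on the next. By Step 1, those added at stage $j$ can be chosen to depend on sets shattered by $V_j$.

The result is a basis $(b_u)_{u\in U}$ of $\mathbb R^U$ in which $b_u$ depends only on a set $S_u$ with $\kappa(S_u)\le\kappa_{r(u)}$. The basis functions with $S_u\cap I=\emptyset$ are independent functions on $U_{-I}$. Therefore
$$|U|-|U_{-I}|\le\#\{u\in U:S_u\cap I\ne\emptyset\}.$$
Summing with the weights $\lambda$ gives
$$\sum_I\lambda(I)\big(|U|-|U_{-I}|\big)\le\sum_{u\in U}\kappa_{r(u)}.\tag{4}$$

**Step 3: level sets.** Let $U^s=\{u:\mathbb P(v=u)>s\}$. Then $\int_0^1|U^s|\,ds=1$, and
$$\int_0^1|U^s_{-I}|\,ds=\sum_w\max_{u:\,u_{-I}=w}\mathbb P(v=u)=1-\operatorname{err}(I).$$
Integrating Eq. 4 with $U=U^s$ proves the lemma. □

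The next lemma handles misspecification. Given records $z_1,\dots,z_m$, possibly repeated, define $\Psi$ on index sets by grouping indices according to their instance. An index set shattered by $\mathcal G$ contains no repeated record, so its weight is at most $W_m$.

**Lemma 7 (Changing $j$ labels).** *Let $K=2$. Let $V_j$ consist of the vectors within Hamming distance $j$ of $V_0=\{(q(z_i))_{i\le m}:q\in\mathcal G\}$. If $V_j$ shatters $S\subseteq[m]$, then $\Psi(S)\le8W_m+23j$.*

*Proof.* Let $T$ be a uniformly random subset of $S$. Each pattern on $S$ differs from a member of $V_0|_S$ in at most $j$ places. Its restriction to $T$ therefore lies in $V_0|_T$ with probability at least $2^{-j}$. Averaging over patterns gives
$$\mathbb E\big[2^{-|T|}\,\#(V_0|_T)\big]\ge2^{-j}.$$
A finite binary class shatters at least as many sets as it has members (Pajor, 1985). Hence a uniformly random subset $T'$ of $T$ is shattered by $V_0$ with probability at least $2^{-j}$.

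The set $T'$ includes each index of $S$ independently with probability $1/4$. Put $A=\sum_{i\in T'}|S_{x_i}|^{-1/2}$. This is a sum of independent variables in $[0,1]$, with $\mathbb EA=\Psi(S)/4$ and $A\le\Psi(T')$.

Suppose that $\Psi(S)\ge8W_m$. Whenever $T'$ is shattered, $A\le W_m\le\mathbb EA/2$. The Chernoff bound then gives $2^{-j}\le e^{-\Psi(S)/32}$, so $\Psi(S)\le23j$. □

### A.3 Proof of the Upper Bound in Theorem 2

We prove a form that also serves Theorem 4. Let $\Omega$ be a finite set of items with known records $z_i=(x_i,\tilde y_i)$, and let $Q$ be a known distribution on $\Omega$. For a labeling $y\in[K]^\Omega$, define
$$\alpha(y)=\min_{q\in\mathcal G}Q\{i:y_i\ne q(z_i)\},\qquad\theta_x=\sum_{i:\,x_i=x}Q(i)\,e_{y_i}.$$
Call $y$ *admissible* if $K=2$ or $\alpha(y)=0$.

**Proposition 8.** *There is an estimator, based on $n$ independent labeled draws from $Q$, such that for every admissible $y$,*
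$$\mathbb E\sum_x\|\hat\theta_x-\theta_x\|_2\le C\big(W_n/n+\alpha(y)\big).$$

The upper bound in Theorem 2 follows with $\Omega=\operatorname{supp}Q$ and $\hat\eta(x)=\hat\theta_x/Q(X=x)$.

*Proof.* Put $t=n/4$ and $\phi(u)=\min(u,\sqrt u)$. Suppose first that we have two independent labeled Poisson samples $D_1,D_2$, each with intensity $tQ$. For a pilot labeling $\hat y$, write
$$u_x=t\,Q\{i:x_i=x,\ \hat y_i\ne y_i\}.$$
Steps 1–3 construct a pilot from $D_1$ such that, for all admissible $y$,
$$\mathbb E\sum_x\phi(u_x)\le128W_n+184\,t\,\alpha(y).\tag{5}$$

**Step 1: reduction to a prior.** There are finitely many labelings and countably many samples, so the risk vectors of randomized pilots form a compact convex set. By the minimax theorem, it suffices to prove Eq. 5 on average over an arbitrary prior on admissible labelings, using a pilot that may depend on the prior. Fix a prior, and draw $\hat y$ from the posterior given $D_1$.

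**Step 2: from pilot errors to blocks.** Fix an instance $x$ and $p\in(0,1)$. Let $B$ be an independent unlabeled Poisson sample with intensity $ptQ$, restricted to items with instance $x$. Then
$$\mathbb E\big[1-e^{-pu_x}\big]=\mathbb P(\hat y_B\ne y_B).$$
Given $(D_1,B)$, the vectors $\hat y_B$ and $y_B$ are independent with a common law $\mu$. They differ with probability $1-\sum_w\mu(w)^2\le2(1-\max_w\mu(w))$. So the last display is at most twice the Bayes error for predicting $y_B$ from $(D_1,B)$.

Now discard each point of $D_1$ with instance $x$ independently with probability $p$. This cannot decrease the Bayes error. The retained points together with $B$ form a Poisson sample with intensity $tQ$. List it in random order as $i_1,\dots,i_m$.

Conditionally on this list, the positions of $B$ form a set $I_{x,p}$ that includes each position with instance $x$ independently with probability $p$. The conditional law of $v=(y_{i_1},\dots,y_{i_m})$ is induced by the prior. In particular, it does not depend on $x$, $p$ or $I_{x,p}$. With $\operatorname{err}$ computed under this law and $\operatorname{err}(\emptyset)=0$, we obtain
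$$\mathbb E\big[1-e^{-pu_x}\big]\le2\,\mathbb E\operatorname{err}(I_{x,p}).\tag{6}$$

**Step 3: integration over sampling rates.** The law of the list is the same for all $(x,p)$. Given the list, define for nonempty $I$
$$\lambda(I)=\sum_x\int_0^1\mathbb P(I_{x,p}=I)\,p^{-3/2}\,dp .$$
These weights are finite because $\mathbb P(I_{x,p}\ne\emptyset)\le mp$. Moreover,
$$\kappa(S)\le\sum_x\int_0^1\min(1,p|S_x|)\,p^{-3/2}\,dp\le4\Psi(S).$$

Let $r(v)$ be the Hamming distance from $v$ to the restriction of $\mathcal G$ to the list. If $K>2$, then $r(v)=0$ and $\kappa_0\le4W_m$. If $K=2$, Lemma 7 applies. In both cases, Lemma 6 gives
$$\sum_I\lambda(I)\operatorname{err}(I)\le32W_m+92\,\mathbb E[r(v)\mid i_1,\dots,i_m].$$

Splitting a shattered set into pieces of size at most $n$ shows that $W_m\le\lceil m/n\rceil W_n$, so $\mathbb EW_m\le2W_n$. Comparing $y$ with its nearest rule gives $\mathbb Er(v)\le t\,\mathbb E\alpha(y)$. Finally, for $u>0$,
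$$\int_0^1(1-e^{-pu})\,p^{-3/2}\,dp\ge(1-e^{-1})\int_0^{\min(1,1/u)}u\,p^{-1/2}\,dp\ge\phi(u).$$
Integrating Eq. 6 against $p^{-3/2}dp$ and summing over $x$ proves the averaged form of Eq. 5. Step 1 then gives Eq. 5.

**Step 4: residual correction.** Counting points of $D_2$ with multiplicity, set
$$\hat\theta_x=\sum_{i:\,x_i=x}Q(i)\,e_{\hat y_i}+\frac1t\sum_{i\in D_2:\,x_i=x}(e_{y_i}-e_{\hat y_i}).$$
Given $\hat y$, this estimator is unbiased and has mean squared error $2u_x/t^2$. The triangle inequality also bounds its mean error by $2\sqrt2\,u_x/t$. Hence
$$\mathbb E\big[\|\hat\theta_x-\theta_x\|_2\mid\hat y\big]\le2\sqrt2\,\phi(u_x)/t .$$
Summing over $x$ and using Eq. 5 proves the bound for Poisson samples.

**Step 5: a fixed budget.** Draw the two Poisson sample sizes first. If their sum is at most $n$, form $D_1,D_2$ from the available draws. Otherwise output zero, which has error at most one. By Chebyshev's inequality, the second case has probability at most $2/n$. Two distinct rules shatter a record, so $W_n\ge1$ and this term is absorbed. □

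### A.4 Proof of Theorem 4

**Upper bound.** Condition on all $N$ triples. Apply Proposition 8 with $\Omega=[N]$, $Q$ uniform, and $y=(Y_i)_{i\le N}$. We have $\mathbb E\alpha(y)\le\alpha$, so $y$ is almost surely admissible.

The reviewed subset can simulate $n$ independent draws from $Q$. Generate the pattern of coincidences of such draws, and assign distinct reviewed items, in random order, to its distinct values.

Let $\hat\eta(x)$ be the Euclidean projection of $\hat\theta_x/Q\{i:X_i=x\}$ onto the simplex. Projection cannot increase the error. The empirical clean risk is $R_N(f)=1-\sum_x\theta_{x,f(x)}$, so
$$\sup_f|\hat R(f)-R_N(f)|\le\sum_x\|\hat\theta_x-\theta_x\|_2 .$$
Symmetrization gives $\mathbb E\sup_{\mathcal F}|R_N-R|\le2\mathfrak R_N$. The excess risk is at most $2\sup_{\mathcal F}|\hat R-R|$, which proves (i).

**Lower bound: the correction term.** Write labels as $\pm1$, and let $S$ attain $W_n$. If two records of $S$ share an instance, choose them as anchors and give them opposite labels. Otherwise choose one record as an anchor and fix its label. The remaining set $S'$ satisfies $\Psi(S')\ge W_n-\sqrt2$.

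Give each record of $S'$ mass $1/(12n)$ and an independent uniform label $\sigma_z$. Divide the remaining mass equally among the anchors. Every such labeling is realized by $\mathcal G$. Let $\mathcal F$ consist of all classifiers on the instances of $S$, extended by a constant elsewhere.

Consider an instance with $k=|S'_x|\ge1$, and put $M_x=\sum_{z\in S'_x}\sigma_z$. Any anchors at this instance cancel, so its contribution to the excess risk is
$$\frac{|M_x|-\hat f(x)M_x}{24n}.$$
Let $A_x$ be the part of $M_x$ that comes from records appearing among the reviews. The law of the records does not depend on $\sigma$, so the other signs remain uniform given all the data. Each record of $S'$ is reviewed with probability at most $1/12$. Thus
$$\mathbb E[\hat f(x)M_x]\le\mathbb E|A_x|\le\sqrt{k/12},$$
whereas $\mathbb E|M_x|\ge\sqrt{k/3}$ by Eq. 3. Summing over instances gives average excess risk at least $(W_n-\sqrt2)/(84n)$. This is at least $cW_n/n$ because $W_n\ge\sqrt3$.

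**Lower bound: misspecification.** Let $a>0$. Take $2n$ records at distinct instances, each with mass $a/(2n)$ and an independently chosen uniform label. Put the remaining mass on a record at another instance, labeled by a fixed rule from $\mathcal G$. Then $\alpha\le a$.

Let $\mathcal F$ consist of all classifiers on these instances, so that its best risk is zero. Each of the $2n$ records is unreviewed with probability at least $1/2$. Hence every learner has average risk at least $a/4$. Using whichever of the two constructions gives the larger bound proves (ii). □

### A.5 Proof of Proposition 5

**Step 1: templates.** Consider a binary class on $L$ cells, each belonging to an instance. Call a set of cells *transversal* if its instances are distinct, and suppose that shattered transversal sets have size at most $d$.

For a subclass $V$, let $\Phi(V)$ count its shattered transversal sets. Then $1\le\Phi(V)\le(L+1)^d$ when $V$ is nonempty. Call an instance *free* for $V$ if more than $\Phi(V)/4$ of these sets meet it. At most $4d$ instances are free.

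Split $V$ into $V^0,V^1$ according to the bit at a cell $b$ of a nonfree instance. No set shattered by either part contains $b$. If both parts shatter a transversal set that avoids this instance, adding $b$ gives a transversal set shattered by $V$. At most $\Phi(V)/4$ sets shattered by both parts meet the instance. Therefore
$$\Phi(V^0)+\Phi(V^1)\le\tfrac54\Phi(V).$$

The *template* of $V$ assigns to each such cell the bit whose part has the larger $\Phi$, with ties broken in a fixed way. If a member of $V$ disagrees with the template at a cell, restrict $V$ to that member's value there. This multiplies $\Phi$ by at most $5/8$.

Starting from the whole class, each member thus reaches a template that it matches within $3d\log(L+1)$ restrictions. The sequence of cells determines the template. So there is a list of $M$ templates, with $\log M\le3d\log^2(L+1)$, such that every member matches one of them outside its free instances.

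**Step 2: candidate classifiers.** Hold out $\lfloor n/2\rfloor$ reviewed triples chosen at random. Among the other $N'\ge N/2$ records, a uniform subset of size $n_1=\lceil n/2\rceil$ is reviewed. Apply Step 1 to the bits $\mathbf 1\{q_y(z_i)>k/N\}$, for $q\in\mathcal P$, over these records, $y\in[K]$ and $0\le k<N$. Here $L\le N^2K$.

Each template gives an estimate of $\bar\theta_x=\frac1{N'}\sum_{i:x_i=x}g(z_i)$. At a nonfree instance, replace $g_y(z_i)$ by the template's average over $k$. At a free instance, use $\frac1{n_1}\sum e_{Y_i}$, summed over the reviewed records with that instance. Let the template's candidate maximize $\sum_x\hat\theta_{x,f(x)}$ over $f\in\mathcal F$.

**Step 3: error of the best candidate.** Fix $q\in\mathcal P$ and condition on the $N'$ records. This fixes a template matched by $q$. Its averages are within $1/N$ of $q_y(z_i)$ at nonfree instances.

At a free instance with pool frequency $Q_x$, the estimate is unbiased. Its mean squared Euclidean error is at most $Q_x/n_1$, by adding the label variance to the variance of sampling without replacement. Cauchy–Schwarz over the free instances now gives
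$$\mathbb E\sum_x\|\hat\theta_x-\bar\theta_x\|_\infty\le\sqrt{4d/n_1}+1/N+\mathbb E\|q-g\|_\infty .$$
By Jensen's inequality and symmetrization,
$$\mathbb E\sup_{f\in\mathcal F}\Big|1-\sum_x\bar\theta_{x,f(x)}-R(f)\Big|\le2\mathfrak R_{N'}\le4\mathfrak R_N .$$
This template's candidate has expected excess risk at most twice the sum of these two bounds.

Finally, select the candidate with the smallest held-out error. The held-out triples are independent of the candidates. By Hoeffding's inequality and a union bound, selection adds at most $C\sqrt{\log(2M)/n}\le C\sqrt{d/n}\,\log(NK)$ in expectation. Taking the infimum over $q$ completes the proof. □
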